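# Detecting granular time series from a fixed number of periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A granular series is an observed series whose shocks drive a whole panel. Existing consistency results for finding such series let the number of periods $T$ diverge. We keep $T$ fixed, let the number of series $n$ grow, and find the smallest $T$ at which the granular set can be recovered in the model of Brownlees and Mesters (2021). We assume that shocks are continuously distributed and that errors are weakly dependent across series. With $k\ge1$ granular series, $r$ latent factors, pervasive loadings and errors that are spherical in time, $k+r+3$ periods are necessary and sufficient. More generally, let all $k+r$ common shocks have strength at least $b_n$, and let the average serial covariance of the errors lie in a given linear space. A granular set of unknown size is then recoverable if and only if $b_n/n^{1/2+1/c}\to\infty$. We compute the integer $c$ for stationary errors and for time-varying volatility. For spherical errors we also find the exact threshold when the latent factors may be arbitrarily weak, provided that their loadings on the granular series are correspondingly small.

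*JEL classification:* C33, C38

*Keywords:* Granularity, Short panels, Factor models, Minimax lower bounds

## 1. Introduction

Shocks to a few firms or sectors can move an entire economy (Gabaix, 2011; Acemoglu et al., 2012). Brownlees and Mesters (2021) turned this idea into a selection problem. In their model an unknown set of $k$ series, called granular, act as observed factors for the others, possibly alongside $r$ latent factors. They recover this set from the column norms of the inverse sample covariance matrix, which requires at least as many periods as series.

Long samples are a problem here because the granular set can change. In their application the estimated set is not stable across sample periods. Meanwhile, panels of firms or securities have become very wide. This raises a question that appears not to have been asked: can the cross-section replace the time dimension altogether, and if so, how many periods are still needed?

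A negative answer is plausible. A granular series is one whose idiosyncratic variance is zero. With $T$ fixed, the idiosyncratic variance of a series cannot in general be estimated consistently, and the number of candidates diverges.

We show that a fixed number of periods is nevertheless enough when the common shocks are sufficiently strong, and we find that number exactly. Put $q=k+r$ and view each series as a point of $\mathbb R^T$. The granular series lie in the $q$-dimensional subspace spanned by the common shocks. If these shocks have strength $b_n$ and the errors are spherical in time, the cross-section locates the subspace to within $\sqrt n/b_n$. The nearest of the $n$ noisy series lies at a distance of order $n^{-1/(T-q)}$. Recovery should be possible when the first distance is the smaller one. For pervasive shocks, $b_n\asymp n$, this reads $T\ge q+3$.

We prove this and extend it in two directions. All results assume continuously distributed shocks and weak cross-sectional dependence.

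First, the average serial covariance of the errors may be any element of a known linear space. The codimension $T-q$ is then replaced by an integer $c$, and the threshold for a granular set of unknown size is $b_n\gg n^{1/2+1/c}$ (Theorems 1 and 2). Our estimator attains it without knowing $k$ or $r$. For pervasive shocks and stationary errors with unrestricted autocorrelations, the exact requirement is
$$T-q\ge3\qquad\text{and}\qquad (T-q)(T-q+1)/2\ge q+3 .$$

Second, for spherical errors we allow latent factors of any strength. We require only that a combination of shocks that moves a granular series also moves the panel. The threshold becomes $n^{1/2+2/(T-q+1)}$ (Theorem 3). For pervasive granular series this costs exactly one more period.

Other methods for finding observed factors are due to Bai and Ng (2006), Parker and Sul (2016) and Kapetanios et al. (2021). Sánchez Gómez et al. (2025) study the related problem of hub detection. Some of these methods allow $n>T$, but their guarantees need $T\to\infty$. The closest selection result that we know is Theorem 2 of Sood and Hastie (2024). It proves consistency for $r=0$ and independent homoskedastic Gaussian errors, when each granular series loads on $n^{1/2+\delta}$ others and $T$ is proportional to $n$. For strength $n^{1/2+\delta}$, in the sense of Assumption 2 below, we obtain consistency from $k+\lfloor1/\delta\rfloor+1$ periods and show that fewer do not suffice.

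We build on the known fact that a factor space can be estimated with $T$ fixed; see Connor and Korajczyk (1986), Bai (2003) and Fortin et al. (2022, 2023). The last paper also tests whether given observed factors are spanned by the latent ones. Those papers do not select among a diverging number of candidates, which is what creates our thresholds.

Section 2 states the problem and Section 3 the main results. Section 4 relates them to principal components and likelihood methods, and Section 5 concludes. All proofs are in Appendix A.

## 2. The granular detection problem

Let $\mathcal G$ be the set of granular series, with $|\mathcal G|=k$. The model of Brownlees and Mesters (2021) is
$$y_{\mathcal G,t}=\Lambda_1f_t+g_t,\qquad y_{\mathcal G^c,t}=\Lambda_2f_t+\beta g_t+\epsilon_t,\qquad t=1,\dots,T. \tag{1}$$
Here $g_t$ contains the $k$ granular shocks and $f_t$ the $r$ latent factors. We fix $T>q=k+r\ge1$, put $p=T-q$, and let $n\to\infty$.

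Let $x_i=(y_{i,1},\dots,y_{i,T})'$ be the path of series $i$, and let $H$ be the $T\times q$ matrix with rows $(g_t',f_t')$. Then (1) becomes
$$x_i=Hl_i\quad(i\in\mathcal G),\qquad x_j=Hl_j+\varepsilon_j\quad(j\notin\mathcal G), \tag{2}$$
with non-random loadings $l_i\in\mathbb R^q$ and error paths $\varepsilon_j\in\mathbb R^T$. Define
$$S=\sum_{i=1}^nx_ix_i',\qquad B=\sum_{j\notin\mathcal G}l_jl_j'=[\beta\ \Lambda_2]'[\beta\ \Lambda_2].$$
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mu_j$ for the $j$th largest eigenvalue, and $\operatorname{col}$ for the column space.

What is known about serial dependence is described by a linear space $\mathcal V$ of symmetric $T\times T$ matrices that contains $I_T$. The main examples are:

- the multiples of $I_T$ (*spherical errors*);
- the diagonal matrices (*time-varying volatility*);
- the symmetric Toeplitz matrices (*stationary errors*).

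**Assumption 1.** For a constant $M$:

(i) $H$ has a density bounded by $M$, and $\mathrm E\|H\|^2\le M$.

(ii) $n^{-1}\sum_{i=1}^n(1+\|l_i\|)^T\le M$.

(iii) For $j\notin\mathcal G$, the conditional density of $\varepsilon_j$ given $H$ is bounded by a non-random function $\varphi_j$ with $\int\sup_{\|u\|\le1}\varphi_j(x+u)\,dx\le M$.

(iv) $\mathrm E\|\sum_{j\notin\mathcal G}l_j\varepsilon_j'\|^2\le Mn$ and $\mathrm E\min_{V\in\mathcal V}\|\sum_{j\notin\mathcal G}\varepsilon_j\varepsilon_j'-V\|^2\le Mn$.

Part (i) requires neither stationarity nor mixing of the common shocks. Part (iii) prevents the errors from concentrating on small sets. Part (iv) is a standard form of weak cross-sectional dependence, and it restricts only the average serial covariance.

For example, given (ii), parts (iii) and (iv) hold for centered Gaussian errors that are independent of $H$, have $\mathrm E\varepsilon_j\varepsilon_j'\in\mathcal V$, and have a joint covariance matrix with eigenvalues bounded away from zero and infinity. They also hold for independent Student errors with more than four degrees of freedom.

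**Assumption 2.** $\mu_q(B)\ge b_n$.

Shocks may have strengths of different orders, and $b_n>0$ bounds the weakest. Assumption 1(ii) forces $b_n=O(n)$. We call the shocks *pervasive* if $b_n\asymp n$.

We say that $\mathcal G$ is *recoverable* in a class of panels if some estimator satisfies $\mathrm P(\hat{\mathcal G}=\mathcal G)\to1$ uniformly over the class.

## 3. Methodology

### 3.1. Identification

Up to an error of order $\sqrt n$, the matrix $S$ has the form $GG'+V$, where $G$ is $T\times q$ and $V\in\mathcal V$. A path $x$ is a candidate for granularity if some such decomposition has $x\in\operatorname{col}(G)$. The decomposition need not be unique, so the candidates may fill more than a $q$-dimensional set. What matters is their codimension.

For $N\in\mathbb R^{T\times p}$ and $z\in\mathbb R^T$, consider the two linear maps on $\mathcal V$
$$V\mapsto N'VN,\qquad V\mapsto(N'VN,\ N'Vz).$$
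Let $\rho_0$ and $\rho_1$ be their maximal ranks over $(N,z)$. Define the *detection index*
$$c=p-(\rho_1-\rho_0)\in\{0,\dots,p\}. \tag{3}$$
Let $\pi$ be the orthogonal projection of symmetric matrices onto $\mathcal V^\perp$. Put $a(G)=\pi(GG')$ and $\Phi(G,l)=(a(G),Gl)$.

**Lemma 1.** *Let $s$ be the maximal rank of the differential of $a$. Then the maximal rank of the differential of $\Phi$ is $s+T-c$.*

Thus, once the second moments are given, a granular path generically has $T-c$ degrees of freedom.

**Lemma 2.** *For spherical errors, $c=p$. For time-varying volatility and for stationary errors,*
$$c=\max\{0,\ \min\{p,\ p(p+1)/2-q\}\}.$$

In the diagonal case, the computation of $\rho_0$ is the classical count of Ledermann (1937); see also Shapiro (1985). Romero et al. (2015) study the analogous rank for complex Hermitian structures. The real Toeplitz case and the rank $\rho_1$ need a separate argument.

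### 3.2. Estimation

Choose a tolerance $\tau_n$. Estimate the number of common shocks by
$$\hat q=\min\Big\{m\ge0:\ \inf_{G\in\mathbb R^{T\times m},\,V\in\mathcal V}\|S-GG'-V\|<\tau_n\Big\}.$$
Then measure the fit that remains possible when series $i$ is forced to be granular:
$$d_i(m)=\inf\{\|S-GG'-V\|:\ G\in\mathbb R^{T\times m},\ V\in\mathcal V,\ x_i\in\operatorname{col}(G)\}.$$
The estimator is $\hat{\mathcal G}=\{i:d_i(\hat q)<\tau_n\}$.

**Theorem 1.** *Let $c\ge1$, $\tau_n/\sqrt n\to\infty$ and $\tau_nn^{1/c}/b_n\to0$. Then*
$$\mathrm P(\hat q=q,\ \hat{\mathcal G}=\mathcal G)\to1$$
*uniformly over all panels that satisfy Assumptions 1 and 2 with $0\le k\le q$.*

A suitable $\tau_n$ exists whenever $b_n/n^{1/2+1/c}\to\infty$. If $b_n\asymp n^\alpha$ with $\alpha>1/2+1/c$, then $\tau_n=\sqrt n\log n$ works, so the estimator uses none of $k$, $r$ and $\alpha$. The theorem includes $k=0$. Brownlees and Mesters (2021) leave the decision between $k=0$ and $k>0$ unaddressed.

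Small measurement errors are harmless. Suppose that the granular paths are observed with errors of norm at most $\delta_n=o(n^{-1/c})$. Theorem 1 then holds with the constraint in $d_i$ relaxed to $\operatorname{dist}(x_i,\operatorname{col}(G))\le\delta_n$.

### 3.3. Optimality

The next result shows that no procedure does better, even if it is told $k$ and $r$. It therefore applies to ranking as well as selection.

**Theorem 2.** *Let $b_n=O(n)$ and let $M$ be sufficiently large. Fix $k\ge1$ and $r\ge0$, and suppose that $k=1$ or $c=p$. For any estimator, let $e_n$ be the supremum of $\mathrm P(\hat{\mathcal G}\ne\mathcal G)$ over the panels that satisfy Assumptions 1 and 2 with these $k$ and $r$.*

*(i) If $c\ge1$ and $b_n=O(n^{1/2+1/c})$, then $\liminf e_n>0$.*

*(ii) If $c=0$ or $b_n=o(n^{1/2+1/c})$, then $e_n\to1$.*

*Both statements also hold along subsequences.*

Hence, when $k$ is unknown, $\mathcal G$ is recoverable if and only if $c\ge1$ and $b_n/n^{1/2+1/c}\to\infty$. The hard panels are ordinary ones. Their common shocks are independent standard normal, and their errors are Gaussian and identically and independently distributed across series.

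### 3.4. Weak common factors

Assumption 2 requires the latent factors to have strength at least $b_n$. For spherical errors we can replace it by a condition on the granular series alone.

**Assumption 2\*.** $B\succeq b_nl_il_i'$ for every $i\in\mathcal G$.

In words, a combination of common shocks that moves a granular series by one unit moves the non-granular series by at least $\sqrt{b_n}$ in norm. A latent factor may be arbitrarily weak if its loadings on the granular series are correspondingly small. If $\Lambda_1=0$, the assumption says that each column of $\beta$ has squared distance at least $b_n$ from the span of the other columns of $[\beta\ \Lambda_2]$.

Define
$$t_i=\inf\{\|l\|^2:\ x_i=Gl,\ G\in\mathbb R^{T\times q},\ \|\pi(S-GG')\|<\tau_n\}$$
and $\tilde{\mathcal G}=\{i:t_i\le1/b_n\}$.

**Theorem 3.** *Consider spherical errors and the panels that satisfy Assumptions 1 and 2\*.*

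*(i) If $\tau_n/\sqrt n\to\infty$ and $\tau_nn^{2/(p+1)}/b_n\to0$, then $\mathrm P(\tilde{\mathcal G}=\mathcal G)\to1$ uniformly.*

*(ii) Let $b_n=O(n)$, let $M$ be sufficiently large, and fix $k,r\ge1$. If $b_n=O(n^{1/2+2/(p+1)})$, the worst-case error probability of every estimator stays bounded away from zero. If $b_n=o(n^{1/2+2/(p+1)})$, it tends to one.*

This estimator uses $q$ and a lower bound on the strength. The hard panels in (ii) contain one latent factor of strength $\sqrt n$. Such a factor cannot be estimated, so it acts as measurement error in a granular series.

### 3.5. The number of periods

Solving the rate conditions for $T$ gives the following.

**Corollary 1.** *Let $b_n\asymp n^\alpha$ with $1/2<\alpha\le1$, let $M$ be sufficiently large, and put $c_\alpha=\lfloor2/(2\alpha-1)\rfloor+1$. Under Assumption 1, the following conditions are necessary and sufficient for $\mathcal G$ to be recoverable.*

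*(i) Spherical errors, Assumption 2, and $k$ either unknown or fixed at a positive value: $T\ge q+c_\alpha$.*

*(ii) Stationary errors or time-varying volatility, Assumption 2, and $k$ unknown: $p\ge c_\alpha$ and $p(p+1)/2\ge q+c_\alpha$.*

*(iii) Spherical errors, Assumption 2\*, and $k,r\ge1$: $T\ge q+\lfloor4/(2\alpha-1)\rfloor$.*

*If $b_n=O(\sqrt n)$, no fixed $T$ suffices in any of these cases.*

The restriction $T>q$ loses nothing. Recovery already fails at $T=q+1$, and discarding periods from the hard panels cannot help.

**Table 1.** Smallest number of periods.

| | $q=1$ | $q=2$ | $q=3$ | $q=5$ | $q=10$ | $q=20$ |
|---|---|---|---|---|---|---|
| $\alpha=1$, case (i) | 4 | 5 | 6 | 8 | 13 | 23 |
| $\alpha=1$, case (ii) | 4 | 5 | 6 | 9 | 15 | 27 |
| $\alpha=1$, case (iii) | – | 6 | 7 | 9 | 14 | 24 |
| $\alpha=3/4$, case (i) | 6 | 7 | 8 | 10 | 15 | 25 |
| $\alpha=3/4$, case (ii) | 6 | 7 | 8 | 10 | 15 | 27 |
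| $\alpha=3/4$, case (iii) | – | 10 | 11 | 13 | 18 | 28 |

With at most three pervasive shocks, unknown autocorrelation costs nothing. Recovery is also possible beyond the Ledermann bound $p(p+1)/2\ge T$. For example, $q=7$ and $T=11$ give $c=3<p$. The second moments $S$ then fail to determine the factor space even locally, yet the granular set is recoverable.

The last sentence of Corollary 1 covers the bounded loadings under which Brownlees and Mesters (2021) state their results. In that regime $T\to\infty$ is unavoidable.

## 4. Comparison to other methods

### 4.1. Principal components based methods

Let $R_i^2$ be the uncentered $R^2$ from regressing $x_i$ on the first $q$ eigenvectors of $S$. Brownlees and Mesters (2021) point out that non-granular series can have $R^2$ close to one, which makes the choice of a cutoff difficult. For spherical errors, a suitable cutoff attains the optimal threshold.

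**Lemma 3.** *Let the errors be spherical and let Assumptions 1 and 2 hold. If $\delta_nb_n/\sqrt n\to\infty$ and $\delta_nn^{1/p}\to0$, then $\{i:1-R_i^2\le\delta_n^2\}=\mathcal G$ with probability tending to one.*

For non-spherical errors, principal components are in general inconsistent with $T$ fixed (Bai, 2003). This is why Theorem 1 uses $d_i$.

One period short of the threshold, the performance of the $R^2$ ranking can be computed exactly.

**Lemma 4.** *Let $k=1$, $r=0$ and $T=3$. Let the loadings be $N(0,\sigma_b^2)$ with $\sigma_b>0$ and the errors $N(0,1)$, all independent of each other and of the granular path $g\ne0$. Put $\lambda=\sigma_b^2\|g\|^2$. Conditionally on $g$, the probability that the granular series has the largest $R^2$ converges to*
$$\frac{\lambda^2}{\lambda^2+(1+\lambda)^2}.$$

With three periods, the limiting success probability therefore stays below one half, however strong the granular series is. With four it equals one.

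### 4.2. Likelihood based methods

Brownlees and Mesters (2021) identify two obstacles to a likelihood approach. One must either compare $\binom nk$ models, or test many zero variances on the boundary of the parameter space, where the limiting distribution is unknown.

The statistic $d_i$ is a minimum distance version of the second approach. It requires one minimization per series, in a dimension that does not depend on $n$, although these problems are not convex. No limiting distribution is needed, because $d_i(q)=O_p(\sqrt n)$ for granular series, while its minimum over all other series is of larger order under the conditions of Theorem 1. Theorem 2 shows that likelihood methods cannot lower the threshold.

## 5. Conclusion

When the common shocks have strength $n^\alpha$ with $\alpha>1/2$, a wide panel reveals its granular series in a fixed number of periods. We have determined this number for spherical errors, stationary errors and time-varying volatility, and, for spherical errors, in the presence of weak latent factors.

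The results are asymptotic in $n$, and we have not studied finite-sample performance. They rely on granular series having no, or very little, idiosyncratic error, as model (1) specifies. One case remains open. If $c<p$ and it is known that $k\ge2$, Theorem 2 does not apply, and using the granular series jointly may lower the threshold.

## Appendix A. Proofs

Constants $C$ do not depend on $n$ and may change from line to line. We write $b=b_n$ and $\tau=\tau_n$. Put $\bar B=\sum_{i=1}^nl_il_i'\succeq B$ and $\Omega=H\bar BH'$. Expanding (2) and using Assumption 1(i) and (iv) gives
$$\|\pi(S-\Omega)\|=O_p(\sqrt n), \tag{A.1}$$
uniformly over the class.

A matrix whose entries are rational functions has maximal rank on an open set of full measure. We call the points of such a set *generic*. We use two facts from real algebraic geometry.

**(F1)** The image of a polynomial map on a Euclidean space is semialgebraic, and its dimension is the maximal rank of the differential (Bochnak et al., 1998).

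**(F2)** Let $\mathcal J$ be semialgebraic of dimension $d$, and let $R>0$. There is a constant $C$ such that, for $0<\epsilon\le1$, the intersection of $\mathcal J$ with any ball of radius $R$ is covered by $C\epsilon^{-d}$ balls of radius $\epsilon$. The constant does not depend on the center of the ball (Yomdin and Comte, 2004, Chapter 5; see also Zhang and Kileel, 2023, Theorem 2.6).

We start with two auxiliary propositions. The first bounds the chance that a noisy series looks granular. It uses Lemma 1, whose proof below is independent of it. Let $\mathcal J$ be the image of $\Phi$.

**Proposition 1.** *Let Assumptions 1 and 2 hold, let $c\ge1$, and let $\eta>0$. There are a set $\mathcal K$ and a constant $C$, depending only on $\eta,M,T,q,\mathcal V$, such that $\mathrm P(H\notin\mathcal K)\le\eta$ and*
$$\mathrm P\big(H\in\mathcal K,\ \operatorname{dist}((\pi(\Omega)/b,\,x_j),\mathcal J)\le\epsilon\big)\le C(1+\|l_j\|)^T\epsilon^c$$
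*for all $j\notin\mathcal G$ and $0<\epsilon\le1$.*

**Proof of Proposition 1.** Let $\mathcal K$ be the set of $H$ such that $\|H\|\le R$ and the $s$th singular value of $da(H)$ is at least $1/R$. These sets increase to a set of full measure as $R\to\infty$. By Assumption 1(i), one value of $R$ gives $\mathrm P(H\notin\mathcal K)\le\eta$ throughout the class.

The set $\mathcal K$ and Assumption 1 are invariant under $(H,l_i)\mapsto(HO,O'l_i)$ for orthogonal $O$. We may therefore take $\bar B$ diagonal. Put $\Delta=b\bar B^{-1}\preceq I_q$.

Tile $\mathbb R^{T\times q}$ by translates of $\{h\Delta:h\in[0,\zeta]^{T\times q}\}$, where $\zeta=1/(4R\sqrt{Tq})$. A tile that meets $\mathcal K$ can be written as $\{H_0+h\Delta:h\in Q\}$, with $H_0\in\mathcal K$ and $Q$ a cube of side $\zeta$ containing zero. On this tile,
$$\pi(\Omega)/b=\pi(H_0\bar BH_0')/b+\psi(h),\qquad \psi(h)=\pi(hH_0'+H_0h'+h\Delta h').$$
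The differential of $\psi$ differs from $da(H_0)$ by at most $2\|h\|\le1/(2R)$ in operator norm.

Let $E$ be the span of the first $s$ right singular vectors of $da(H_0)$. For $h,\tilde h\in Q$ with $h-\tilde h\in E$ we get
$$\|\psi(h)-\psi(\tilde h)\|\ge\|h-\tilde h\|/(2R).$$
By Fubini's theorem, $\psi$ maps at most a fraction $C\epsilon^s$ of $Q$ into any given ball of radius $2\epsilon$.

Let $J$ be a unit cube of the integer lattice in $\mathbb R^T$. As $H$ ranges over the tile and $x$ over $J$, the point $(\pi(\Omega)/b,x)$ stays in a ball of radius $C$. By Lemma 1, (F1) and (F2), the part of this ball within $\epsilon$ of $\mathcal J$ is covered by $C\epsilon^{-(s+T-c)}$ balls of radius $2\epsilon$. The fraction of pairs $(H,x)$ that are mapped within $\epsilon$ of $\mathcal J$ is therefore at most
$$C\epsilon^{-(s+T-c)}\epsilon^s\epsilon^T=C\epsilon^c.$$
The tiles that meet $\mathcal K$ have bounded total volume. Hence these pairs have Lebesgue measure at most $C\epsilon^c$ in $\mathcal K\times J$.

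On $\mathcal K\times J$, the density of $(H,x_j)$ is at most
$$M\sup\{\varphi_j(x-u):x\in J,\ \|u\|\le R\|l_j\|\}.$$
The sum of these bounds over $J$ is at most
$$M\int\sup_{\|u\|\le R\|l_j\|+\sqrt T}\varphi_j(x+u)\,dx\le C(1+\|l_j\|)^T. \tag{A.2}$$
The inequality follows by covering the range of $u$ with unit balls and applying Assumption 1(iii). □

The second proposition gives conditions under which one path cannot be found among many. It combines a standard second-moment change of measure with an exchangeability argument.

**Proposition 2.** *Let $K\ge1$ and $0<w\le1$. Let $(\Gamma,x)$ consist of a random matrix $\Gamma\succeq I_T$ and a random vector $x\in\mathbb R^T$. Suppose that:*

- *$\|\Gamma-\Gamma_0\|\le K/\sqrt n$ for a non-random $\Gamma_0$ with $I_T\preceq\Gamma_0\preceq KI_T$;*
- *$\|x\|\le K$, and $x$ has a density bounded by $K/w$.*

*Put $x$ in a uniformly chosen one of $m$ positions, where $n/2\le m\le n$. Given $(\Gamma,x)$, fill the other positions with independent $N(0,\Gamma)$ vectors. There is a constant $C=C(K,T)$ such that, for $n\ge C$, any guess of the position of $x$ based on the $m$ vectors is correct with probability at most*
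$$\min\{C(nw)^{-1/2},\ 1-\min(1,nw)^2/C\}.$$

**Proof of Proposition 2.** Let $\mathrm P$ be the law just described. Let $\mathrm Q$ be the same law, except that the other vectors are drawn from $N(0,\Gamma_0)$.

For one vector, the likelihood ratio has second moment $\det(I-D^2)^{-1/2}\le1+C/n$, where $D=\Gamma_0^{-1/2}\Gamma\Gamma_0^{-1/2}-I$. The same bound holds with $\Gamma$ and $\Gamma_0$ exchanged. By the Cauchy–Schwarz inequality, every event $A$ satisfies
$$\mathrm P(A)^2\le C\,\mathrm Q(A),\qquad \mathrm Q(A)^2\le C\,\mathrm P(A). \tag{A.3}$$

Let $\nu$ be the law of $x$. The density of $N(0,\Gamma_0)$ is bounded below on the ball of radius $K$. Hence $N(0,\Gamma_0)=\upsilon\nu+(1-\upsilon)\nu'$ for some law $\nu'$, with $\upsilon=w/C$.

Under $\mathrm Q$, a number $Z\sim\mathrm{Bin}(m-1,\upsilon)$ of the other vectors come from the component $\nu$. Given the data and the set of all $Z+1$ positions filled from $\nu$, the position of $x$ is uniform on that set. The $\mathrm Q$-probability of a correct guess is thus at most
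$$\mathrm E\frac1{1+Z}\le\min\Big\{\frac1{m\upsilon},\ 1-\frac{1-e^{-(m-1)\upsilon}}2\Big\}.$$
Now apply the first inequality of (A.3) to the event of a correct guess, and the second to its complement. □

**Proof of Lemma 1.** For $G$ of full rank, let the columns of $N$ be a basis of $\operatorname{col}(G)^\perp$, and put $z=G(G'G)^{-1}l$. The ranks of the two maps that define $\rho_0$ and $\rho_1$ depend only on $\operatorname{col}(N)$ and on $z$ modulo $\operatorname{col}(N)$. Every such pair with $N$ of full rank arises from some $(G,l)$. Replacing $N$ by the projector onto $\operatorname{col}(N)$ makes both maps rational in $(G,l)$. So for generic $(G,l)$ their ranks are $\rho_0$ and $\rho_1$, and $da$ and $d\Phi$ have maximal rank.

At such a point, $\operatorname{rank}d\Phi-s$ is the dimension of
$$\mathcal X=\{\dot Gl+G\dot l:\ \dot GG'+G\dot G'\in\mathcal V,\ \dot l\in\mathbb R^q\}.$$
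The matrices $\dot GG'+G\dot G'$ are exactly the symmetric matrices $V$ with $N'VN=0$. For each of them $N'Vz=N'\dot Gl$. Thus $\mathcal X$ contains $\operatorname{col}(G)$, and
$$N'\mathcal X=\{N'Vz:\ V\in\mathcal V,\ N'VN=0\}.$$
The last space has dimension $\rho_1-\rho_0$. Hence $\dim\mathcal X=q+\rho_1-\rho_0=T-c$. □

**Proof of Lemma 2.** In the spherical case $\rho_0=\rho_1=1$.

For the other two cases we prove a more general claim. Let $\mathcal W$ be any nonzero space of symmetric $m\times m$ matrices. Then, for some $Z\in\mathbb R^{T\times m}$, the map that sends $W\in\mathcal W$ to the projection of $ZWZ'$ onto $\mathcal V$ has rank $\min(T,\dim\mathcal W)$.

The adjoint of this map sends $V$ to the projection of $Z'VZ$ onto $\mathcal W$. First take $Z=N$ and let $\mathcal W$ contain all symmetric matrices. Then take $Z=[N\ z]$ and let $\mathcal W$ contain those whose last diagonal entry is zero. The claim gives
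$$\rho_0=\min\{T,\ p(p+1)/2\},\qquad\rho_1=\min\{T,\ p(p+1)/2+p\},$$
and the formula for $c$ follows from (3).

Let $z_t'$ be the rows of $Z$. In the diagonal case the map consists of the functionals $W\mapsto z_t'Wz_t$. As long as the common kernel of the earlier functionals is nonzero, the next $z_t$ can be chosen to reduce its dimension by one. This proves the claim.

In the Toeplitz case the functionals are $D_h(W)=\sum_tz_t'Wz_{t+h}$ for $h=0,\dots,T-1$. We proceed in three steps.

*Step 1.* If a space $\mathcal U$ of symmetric matrices has dimension at least two, then $\dim(\mathcal Uw)\ge2$ for generic $w$. Otherwise there are independent $W_1,W_2\in\mathcal U$ such that $W_1w$ and $W_2w$ are parallel for all $w$. The ratio $w'W_2w/w'W_1w$ then has zero gradient wherever it is defined. So it is constant on an open set, and $W_2$ is a multiple of $W_1$, a contradiction.

*Step 2.* There are vectors $w_0,\dots,w_{T-1}$ such that the functionals
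$$w_0'Ww_0,\quad w_0'Ww_1,\quad w_1'Ww_2,\quad\dots,\quad w_{T-2}'Ww_{T-1} \tag{A.4}$$
have rank $\min(T,\dim\mathcal W)$. To see this, let $\mathcal U_h$ be the common kernel of the first $h+1$ functionals, with $\mathcal U_{-1}=\mathcal W$. While $\mathcal U_{h-1}\ne0$, we choose $w_h$ so that

- $\mathcal U_h$ is a hyperplane of $\mathcal U_{h-1}$, and
- $\mathcal U_hw_h\ne0$ unless $\mathcal U_h=0$.

A generic $w_h$ has the first property. This is clear for $h=0$, and for $h\ge1$ it follows from $\mathcal U_{h-1}w_{h-1}\ne0$. If $\dim\mathcal U_{h-1}\ge2$, a generic $w_h$ also has $\dim(\mathcal U_{h-1}w_h)\ge2$ by Step 1, and this gives the second property.

*Step 3.* Let $u=\lceil T/2\rceil$, and list the periods as
$$(t_0,t_1,t_2,t_3,\dots)=(u,\ u+1,\ u-1,\ u+2,\dots).$$
For $\eta>0$ put $z_{t_h}=\eta^{(t_h-u-1/4)^2}w_h$. The term $z_t'Wz_{t+h}$ carries $\eta$ to the power
$$2(t+h/2-u-1/4)^2+h^2/2.$$
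For each $h$ this power has a unique minimizer in $t$. It corresponds to the pair $(t_0,t_0)$ if $h=0$ and to the pair $\{t_{h-1},t_h\}$ otherwise. After rescaling, the functionals $D_h$ therefore converge to (A.4) as $\eta\to0$. Rank is lower semicontinuous, so the claim holds for small $\eta$. □

**Proof of Theorem 1.** By (A.1) we may work on the event $\|\pi(S-\Omega)\|<\tau$. Taking $G=H\bar B^{1/2}$ shows that $\hat q\le q$ and that $d_i(q)<\tau$ for all $i\in\mathcal G$.

Suppose that $d_j(q)<\tau$ for some $j\notin\mathcal G$. Then $x_j=Gl$ for some $G$ with $\|\pi(\Omega)-a(G)\|<2\tau$. So $(\pi(\Omega)/b,x_j)$ is within $2\tau/b$ of $\Phi(G/\sqrt b,\sqrt b\,l)\in\mathcal J$. By Proposition 1 and Assumption 1(ii), the probability that this happens for some $j$ is at most
$$\eta+Cn(2\tau/b)^c=\eta+o(1).$$
Since $\eta$ is arbitrary, $\min_{j\notin\mathcal G}d_j(q)\ge\tau$ with probability tending to one.

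Finally, suppose that $\hat q<q$, and take a matrix $G$ with $\hat q$ columns that meets the tolerance. For any $j$, append a small nonzero multiple of $x_j$ as a further column, and pad with zero columns. This shows that $d_j(q)<\tau$ for every $j$, an event whose probability tends to zero.

For the remark on measurement error, note that such errors do not affect (A.1), and apply Proposition 1 with $\epsilon=2\tau/b+\delta_n$. □

**Proof of Theorem 2.** *The prior.* Put $\omega=b/n$ and $v=1+\sup_nb_n/n$. Let $H$ have independent standard normal entries and set $\Lambda_1=0$. Independently, draw $A$ uniformly from the open unit ball around $3I_q$, and $V$ uniformly from the open unit ball of $\mathcal V$. For non-granular $j$, draw independently
$$l_j\sim N(0,\omega AA'),\qquad\varepsilon_j\sim N(0,vI_T+\omega V).$$
Put granular series $2,\dots,k$ in known positions. Put the first one in a uniformly chosen one of the other $n-k+1$ positions.

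Since $AA'\succeq4I_q$, the law of large numbers shows that the drawn parameters satisfy Assumptions 1 and 2 with probability tending to one, for $M$ large. It is therefore enough to bound from below the error probability under the prior. Revealing extra information can only lower the smallest attainable error.

Reveal columns $2,\dots,k$ of $H$. Let $\theta$ collect $A$, $V$ and the other columns of $H$. It has a continuous positive density on an open set $\Theta$, and this density does not depend on $n$. Given $\theta$, the hidden path is $x(\theta)=He_1$. The non-granular paths are independent $N(0,\Gamma)$ vectors, where
$$\Gamma=vI_T+\omega\gamma(\theta),\qquad\gamma(\theta)=HAA'H'+V.$$

*Local coordinates.* On an open subset of $\Theta$ of full measure, $d\gamma$ has constant rank and $dx(\ker d\gamma)$ has dimension at least $T-c$. The first assertion holds because $\gamma$ is polynomial. For the second there are two cases.

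- If $k=1$, the map $(H,A)\mapsto(G,l)=(HA,A^{-1}e_1)$ is a submersion, with $x=Gl$ and $\gamma=GG'+V$. So $dx(\ker d\gamma)$ is the space $\mathcal X$ in the proof of Lemma 1.
- If $c=p$, take $\dot H=H\xi e_1'$, $\dot A=-\xi e_1'A$ and $\dot V=0$ for $\xi\in\mathbb R^q$. These directions fix the revealed columns, leave $HA$ unchanged to first order, and give $\dot x=H\xi$. They yield dimension $q=T-c$.

The differential $dx$ is onto. By the constant rank and inverse function theorems, each such point has smooth local coordinates $(u_1,u_2,u_3)$, with $u_1\in\mathbb R^{T-c}$ and $u_2\in\mathbb R^c$, such that

- $\gamma$ does not depend on $u_1$, and
- $(u_1,u_2,u_3)\mapsto(x,u_3)$ is a diffeomorphism onto its image.

Up to a null set, $\Theta$ is a countable union of non-overlapping closed cubes in such charts. To obtain them, cover the regular set by countably many open coordinate cubes with compact closure in their charts. Remove from each the closures of the earlier ones, and tile what remains by dyadic cubes. None of this depends on $n$.

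*Reduction to Proposition 2.* Put $\epsilon=\min(1,\sqrt n/b)$. In each cube, divide the range of $u_2$ into $\lceil1/\epsilon\rceil^c$ equal subcubes. Reveal the cube, the subcube and $u_3$.

On a given cube, the density of $\theta$ and the relevant Jacobians are bounded above and away from zero. Conditionally, $x$ is thus bounded and has a density of at most $K\epsilon^{-c}$. Moreover, $\Gamma$ varies by at most $K\omega\epsilon\le K/\sqrt n$. Here $K$ depends on the cube and the revealed columns, but not on $n$, the subcube or $u_3$. So Proposition 2 applies with $w=\epsilon^c$.

In case (i), $\liminf n\epsilon^c>0$, so the conditional error probability on each cube has a positive lower limit. In case (ii), $n\epsilon^c\to\infty$, so it tends to one. Fatou's lemma, applied over the cubes and the revealed columns, finishes the proof. The argument is the same along subsequences. □

**Proof of Theorem 3.** (i) Work on the event $\|\pi(S-\Omega)\|<\tau$. For $i\in\mathcal G$, Assumption 2\* gives $l_i=\bar B^{1/2}l$ for some $l$ with $\|l\|^2\le1/b$. Taking $G=H\bar B^{1/2}$ shows that $t_i\le1/b$.

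Suppose that $t_j\le1/b$ for some $j\notin\mathcal G$. Then $x_j=Gl$ with $\|l\|^2\le2/b$, where $\tilde\Omega=GG'$ satisfies $\|\tilde\Omega-\Omega-vI_T\|<2\tau$ for some scalar $v$. Both $\Omega$ and $\tilde\Omega$ have smallest eigenvalue zero, so $|v|\le2\tau$. Hence $\|\tilde\Omega-\Omega\|_{\rm op}\le4\tau$.

Let $U$ contain the first $q$ orthonormal eigenvectors of $\Omega$, and let $N$ contain the other $p$. Let $u$ be the last column of $U$, and put $\mu=\max\{\mu_q(\Omega),8\tau\}$. Then $u'\tilde\Omega u\le3\mu/2$. We also have
$$\|N'\tilde\Omega N\|_{\rm op}\le32\tau^2/\mu.$$
This is immediate if $\mu=8\tau$. Otherwise $U'\tilde\Omega U\succeq(\mu/2)I_q$. Since $\tilde\Omega$ has rank at most $q$, its Schur complement vanishes:
$$N'\tilde\Omega N=N'\tilde\Omega U\,(U'\tilde\Omega U)^{-1}\,U'\tilde\Omega N.$$
The bound now follows from $\|N'\tilde\Omega U\|_{\rm op}\le4\tau$.

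Consequently,
$$(u'x_j)^2\le3\mu/b,\qquad\|N'x_j\|^2\le64\tau^2/(b\mu).$$
These inequalities confine $(u'x_j,N'x_j)$ to a subset of $\mathbb R^{p+1}$ that depends only on $H$. Because $p\ge1$ and $\mu\ge8\tau$, its volume is at most
$$C\tau^p\mu^{(1-p)/2}b^{-(p+1)/2}\le C(\tau/b)^{(p+1)/2}.$$

Given $H$, the projection of $\varepsilon_j$ onto any subspace $L$ has a density bounded by $CM$. Indeed, $\varphi_j(y+z)\le\sup_{\|\xi\|\le1}\varphi_j(\tilde y+z+\xi)$ whenever $\|\tilde y-y\|\le1$. Integrating over $z\in L^\perp$ and over such $\tilde y\in L$, and using Assumption 1(iii), gives the bound. The expected number of falsely selected series on our event is therefore at most $Cn(\tau/b)^{(p+1)/2}\to0$.

(ii) Let $H=[H_-\ f]$ have independent standard normal entries, where $f$ is the path of the last latent factor. Let $A$ be $(q-1)\times(q-1)$, with $A^{-1}$ uniform on a closed cube around $I/3$. Take the cube so small that $A$ is bounded and $AA'\succeq4I$. With $\omega=b/n$, draw independently
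$$l_j\sim N\big(0,\operatorname{diag}(\omega AA',\,n^{-1/2})\big),\qquad\varepsilon_j\sim N(0,I_T).$$
Give the first granular series the loading $\sigma$ on $f$, where $\sigma^2=\min(1,\sqrt n/b)/4$, and set all other entries of $\Lambda_1$ to zero. Choose the positions as in the proof of Theorem 2.

With probability tending to one, Assumption 1 holds and $B\succeq\operatorname{diag}(2bI,\sqrt n/2)$. In that case
$$l_i'B^{-1}l_i\le\frac1{2b}+\frac{2\sigma^2}{\sqrt n}\le\frac1b\qquad(i\in\mathcal G),$$
which is Assumption 2\*.

Reveal $G=H_-A$, all columns of $A^{-1}$ except the first, and $\lceil\|f\|\rceil$. These determine the other granular paths, and their law does not depend on $n$. Conditionally, $l=A^{-1}e_1$ and $f$ are independent and bounded, and both have bounded densities.

The hidden path is $x=Gl+\sigma f$. Its component orthogonal to $\operatorname{col}(G)$ has dimension $p+1$ and a density of at most $C\sigma^{-(p+1)}$. Given $f$, its component in $\operatorname{col}(G)$ has a density of at most $C$. The non-granular paths are Gaussian with covariance
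$$\Gamma=I_T+\omega GG'+ff'/\sqrt n.$$
So Proposition 2 applies with $\Gamma_0=I_T+\omega GG'$ and $w=\sigma^{p+1}$. Under the two hypotheses, $n\sigma^{p+1}$ respectively stays away from zero and diverges. Fatou's lemma gives the result. □

**Proof of Corollary 1.** The inequality $\alpha>1/2+1/c$ is equivalent to $c\ge c_\alpha$. Parts (i) and (ii) follow from Theorems 1 and 2 and Lemma 2. The inequality $\alpha>1/2+2/(p+1)$ is equivalent to $p\ge\lfloor4/(2\alpha-1)\rfloor$, so (iii) follows from Theorem 3. If $b_n=O(\sqrt n)$, the lower bounds apply for every $T$. □

**Proof of Lemma 3.** Let $P$ and $\hat P$ be the projectors onto $\operatorname{col}(H)$ and onto the first $q$ eigenvectors of $S$. We have $\mu_q(\Omega)\ge b\,\mu_q(H'H)$, and $1/\mu_q(H'H)=O_p(1)$ by Assumption 1(i). The theorem of Davis and Kahan (1970) bounds the change in a spectral projector by a constant times the norm of the perturbation divided by the eigenvalue gap. With (A.1) this gives $\|\hat P-P\|=O_p(\sqrt n/b)=o_p(\delta_n)$.

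Put $\chi(x,H)=\|(I-P)x\|/\|x\|$. For every $i$, $(1-R_i^2)^{1/2}$ is within $\|\hat P-P\|$ of $\chi(x_i,H)$, and $\chi(x_i,H)=0$ for granular series.

Fix $x\ne0$ and let $H$ be uniform on the ball $\|H\|\le R$. By rotation invariance, $\chi(x,H)^2$ has the $\mathrm{Beta}(p/2,q/2)$ law. So the set of $H$ in this ball with $\chi(x,H)\le2\delta_n$ has measure at most $C\delta_n^p$. Bounding the joint density as in (A.2) gives
$$\mathrm P(\|H\|\le R,\ \chi(x_j,H)\le2\delta_n)\le C(1+\|l_j\|)^T\delta_n^p\qquad(j\notin\mathcal G).$$
The sum over $j$ is $O(n\delta_n^p)=o(1)$. Letting $R\to\infty$ completes the proof. □

**Proof of Lemma 4.** Choose orthonormal coordinates in $\mathbb R^3$ with the first axis along $g$. Then $x_j=(\sqrt{1+\lambda}\,\xi_j,\eta_j')'$, where $\xi_j\in\mathbb R$ and $\eta_j\in\mathbb R^2$ are independent standard normal. The line through $x_j$ has slope $z_j=\eta_j/(\sqrt{1+\lambda}\,\xi_j)$. Its density is continuous and equals $\kappa=(1+\lambda)/(2\pi)$ at zero. The granular series has slope zero.

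By first-order perturbation of $\operatorname{diag}(1+\lambda,1,1)$, the leading eigenvector of $S$ has slope $w_n/\sqrt n$, where
$$w_n=n^{-1/2}\sum_jX_j+o_p(1),\qquad X_j=\sqrt{1+\lambda}\,\xi_j\eta_j/\lambda=(1+\lambda)\xi_j^2z_j/\lambda.$$
Let $h\ge0$ be continuous with compact support. The second expression for $X_j$ shows that $X_j$ is negligible on the event $h(\sqrt nz_j)>0$. Therefore
$$\mathrm E\exp\Big\{\frac{\mathrm i\,u'X_j}{\sqrt n}-h(\sqrt nz_j)\Big\}=1-\frac{(1+\lambda)\|u\|^2}{2\lambda^2n}-\frac\kappa n\int(1-e^{-h})+o(1/n).$$
Raising this to the power $n-1$ shows that $w_n$ and the point set $\{\sqrt nz_j\}$ converge jointly. The limits are $w\sim N(0,(1+\lambda)\lambda^{-2}I_2)$ and an independent Poisson process of intensity $\kappa$.

Near the first axis, the angle between two lines is asymptotic to the distance between their slopes. In the limit, the granular series therefore has the largest $R^2$ exactly when the disc with center $w$ and radius $\|w\|$ contains no Poisson point. This has probability
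$$\mathrm E\,e^{-\kappa\pi\|w\|^2}=\big(1+(1+\lambda)^2/\lambda^2\big)^{-1}.\qquad\square$$

## References

Acemoglu, D., Carvalho, V.M., Ozdaglar, A., Tahbaz-Salehi, A., 2012. The network origins of aggregate fluctuations. Econometrica 80, 1977–2016.

Bai, J., 2003. Inferential theory for factor models of large dimensions. Econometrica 71, 135–171.

Bai, J., Ng, S., 2006. Evaluating latent and observed factors in macroeconomics and finance. J. Econometrics 131, 507–537.

Bochnak, J., Coste, M., Roy, M.-F., 1998. Real Algebraic Geometry. Springer, Berlin.

Brownlees, C., Mesters, G., 2021. Detecting granular time series in large panels. J. Econometrics 220, 544–561.

Connor, G., Korajczyk, R.A., 1986. Performance measurement with the arbitrage pricing theory: A new framework for analysis. J. Financ. Econ. 15, 373–394.

Davis, C., Kahan, W.M., 1970. The rotation of eigenvectors by a perturbation. III. SIAM J. Numer. Anal. 7, 1–46.

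Fortin, A.-P., Gagliardini, P., Scaillet, O., 2022. Eigenvalue tests for the number of latent factors in short panels. arXiv:2210.16042.

Fortin, A.-P., Gagliardini, P., Scaillet, O., 2023. Latent factor analysis in short panels. arXiv:2306.14004.

Gabaix, X., 2011. The granular origins of aggregate fluctuations. Econometrica 79, 733–772.

Kapetanios, G., Pesaran, M.H., Reese, S., 2021. Detection of units with pervasive effects in large panel data models. J. Econometrics 221, 510–541.

Ledermann, W., 1937. On the rank of the reduced correlational matrix in multiple-factor analysis. Psychometrika 2, 85–93.

Parker, J., Sul, D., 2016. Identification of unknown common factors: Leaders and followers. J. Bus. Econom. Statist. 34, 227–239.

Romero, D., López-Valcarce, R., Leus, G., 2015. Compression limits for random vectors with linearly parameterized second-order statistics. IEEE Trans. Inform. Theory 61, 1410–1425.

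Sánchez Gómez, J.Á., Mo, W., Zhao, J., Liu, Y., 2025. Hub detection in Gaussian graphical models. arXiv:2505.23707.

Shapiro, A., 1985. Identifiability of factor analysis: Some results and open problems. Linear Algebra Appl. 70, 1–7.

Sood, A., Hastie, T., 2024. A statistical view of column subset selection. arXiv:2307.12892.

Yomdin, Y., Comte, G., 2004. Tame Geometry with Application in Smooth Analysis. Lecture Notes in Mathematics 1834. Springer, Berlin.

Zhang, Y., Kileel, J., 2023. Covering number of real algebraic varieties and beyond: Improved bounds and applications. arXiv:2311.05116.
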